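# A sharp block-size threshold for the stochastic column-block gradient descent method on the equation of a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the stochastic column-block gradient descent method, with $q<n$ columns per step and relaxation parameter $\delta$, solves $\|x\|_2^2=c$ in $\mathbb R^n$. Let $c=0$ and $\delta\in(0,2)$. From almost every initial point, the iterates almost surely diverge exponentially if $q<n/2$, oscillate if $q=n/2$, and converge linearly if $q>n/2$. For $c=1$ and $\delta\in(0,1]$, almost sure convergence from almost every point holds if and only if $q\ge n/2$. For $c=0$ and $q<n/2$, we also prove a lower bound for all sequences of blocks and relaxation parameters chosen independently of the initial point. Hence no choice of $\delta$ extends the convergence theory of the method to all Jacobians without full column rank.

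**Keywords:** Nonlinear equations, Block method, Polyak step size, Lower bound, Invariant measure.

## 1. Introduction

We consider a solvable system

$$f(x)=0,\qquad f:\mathbb R^n\to\mathbb R^m, \tag{1.1}$$

with merit function $g(x)=\frac12\|f(x)\|_2^2$. Hao [2] applied gradient descent to $g$, with the step size that minimizes the linearized residual. Jiang, Bao, Xing and Li [1] restricted this step to a uniformly random set $\xi_k$ of $q$ columns of the Jacobian. Their stochastic column-block gradient descent (SCBGD) method is

$$x_{k+1}=x_k-\delta\,\frac{\|J_k^Tf(x_k)\|_2^2}{\|J_kJ_k^Tf(x_k)\|_2^2}\,I_{:,\xi_k}J_k^Tf(x_k),\qquad J_k=\nabla f_{:,\xi_k}(x_k),\quad \delta\in(0,2). \tag{1.2}$$

They state convergence rates for every $q$ and all small $\delta$ when $g$ is convex or satisfies the Polyak–Łojasiewicz condition. They leave the choice of $q$ open.

The setting of [1] allows any $m$ and measures the Jacobian by its smallest nonzero singular value. The proof uses this number as a lower bound for the corresponding singular value of each column block, as does the later paper [3]. That comparison is valid under full column rank, but it already fails for one equation in two unknowns. Randomized block descent with fixed steps needs no rank condition [4, 5], so one may hope that a small $\delta$ also removes it for SCBGD.

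For $m=1$, (1.2) is the block-coordinate form of Polyak's step [6]. The closest result known to us is [7, Proposition D.2], which shows that this step has no uniform one-step distance bound, even on $\frac12\|x\|_2^2$. That obstruction occurs for every $q<n$, and it does not decide whether the iteration converges.

We settle the question for $f(x)=\|x\|_2^2-c$, for all $\delta\in(0,2)$ when $c=0$ and for $\delta\in(0,1]$ when $c=1$. The answer depends only on

$$d=n/q.$$

As in Pólya's theorem on random walks [8], the iterates escape to infinity when $d>2$ and return when $d\le2$. For $c=1$, the escape occurs with high probability from a distant random initial point. In particular, SCBGD with $q=1$ can fail to find the unit sphere of $\mathbb R^3$, however small $\delta$ is.

The proofs use three classical ideas. Newton's map for a quadratic without real roots preserves a Cauchy distribution [9, 10]. Exponential growth of a random composition can be deduced from a spectral bound on $L^2$, as in Furstenberg's work [11]. Recurrence in dimension two can be proved with a logarithmic cutoff. The new ingredients are a single invariant measure for all overlapping blocks and all $\delta$, and an identity that turns $q/n\ne1/2$ into an explicit spectral gap.

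Throughout, $\|\cdot\|$ is the Euclidean norm. A block $\xi$ is a $q$-element subset of $\{1,\dots,n\}$, and $\operatorname{avg}_\xi$ is the average over all blocks. The vector $x_\xi$ is obtained from $x$ by setting the entries outside $\xi$ to zero. "Almost every" refers to Lebesgue measure, and "almost surely" to the random blocks. The letter $C$ denotes positive constants that depend only on $n,q,\delta$ and may change between occurrences.

Section 2 proves the lower bound and the threshold. Section 3 applies them to two examples, and Section 4 concludes.

## 2. Block-size threshold of the SCBGD method

We first specialize the method.

**Assumption 2.1.** We have $1\le q<n$, $\delta\in(0,2)$ and $f(x)=\|x\|^2-c$ with $c\in\{0,1\}$. We put $a=\delta/2$ and $d=n/q$.

This assumption is in force in all lemmas and theorems below. Formula (1.2) becomes $x_{k+1}=T_{\xi_k}(x_k)$, where

$$T_\xi(x)=x-a\frac{f(x)}{\|x_\xi\|^2}\,x_\xi,\qquad f(T_\xi x)=f(x)\Big(1-2a+a^2\frac{f(x)}{\|x_\xi\|^2}\Big). \tag{2.1}$$

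We set $T_\xi(x)=x$ if $x_\xi=0$. The transition operator of the method is $P\varphi=\operatorname{avg}_\xi\,\varphi\circ T_\xi$.

Fix $\xi$ and write $x=\rho\omega+v$. Here $v=x-x_\xi$, $\rho\in\mathbb R$, and $\omega$ lies in a fixed half of the unit sphere of $\mathbb R^\xi$. We call a line with fixed $(\omega,v)$ a *$\xi$-line*. The map $T_\xi$ preserves each $\xi$-line and acts on it by

$$T(\rho)=(1-a)\rho-\frac{aR}{\rho},\qquad\text{where } f=\rho^2+R,\quad R=R_\xi=\|v\|^2-c. \tag{2.2}$$

Since $T$ is a nonconstant rational function, preimages of null sets under $T_\xi$ are null. There are only countably many finite sequences of blocks, so the following holds.

**(N)** *Given a null set $N$, for almost every $x_0$ no finite sequence of blocks takes $x_0$ into $N$.*

In particular, for almost every $x_0$, all iterates have nonzero entries and nonzero residual.

Let $\Omega=\{f>0\}$ and $\Omega_\xi=\{R_\xi>0\}\subset\Omega$. Define

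$$d\nu=\prod_{i=1}^n|x_i|^{\frac1q-1}\,dx,\qquad d\mu=\frac{d\nu}{f}\ \text{ on }\Omega,\qquad \psi_\xi=\frac{\rho^2-R}{\rho^2+R}=\frac{2\|x_\xi\|^2}{f}-1 .$$

The exponent $1/q$ is chosen so that the weight cancels the factor $|\rho|^{q-1}$ of polar coordinates in every block. Thus, for each $\xi$,

$$d\nu=d\rho\;d\nu_\xi(\omega,v),\qquad \nu_\xi\{\|v\|\le r\}=Cr^{d-1},\qquad \nu\{\|x\|\le r\}=Cr^{d}. \tag{2.3}$$

The last two formulas follow from homogeneity and the local integrability of the weight. In particular,

$$\int_{\{\|x\|^{d-2}\le t\}}\frac{d\nu}{\|x\|^2}=Ct\qquad(d\ne2,\ t>0). \tag{2.4}$$

If $c=1$, then for every $F>0$,

$$\mu\{R_\xi\le F,\ f>1\}<\infty,\qquad \mu\{0<R_\xi\le F\}<\infty. \tag{2.5}$$

For the first set, $\|v\|$ is bounded and each line contributes at most $\int d\rho/\max\{1,\rho^2-1\}$. For the second set, each line contributes $\pi/\sqrt R$, and the total is $C\int_1^{\sqrt{F+1}}(s^2-1)^{-1/2}s^{d-2}\,ds$.

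Finally, $|\psi_\xi|\le1$ on $\Omega_\xi$, and

$$\operatorname{avg}_\xi\psi_\xi=\frac{2q}{n}\,\frac{\|x\|^2}{f}-1. \tag{2.6}$$

**Lemma 2.1.** *For every block $\xi$ and every $\varphi\in L^1(\mu)$,*

$$\int_{\Omega_\xi}\varphi\circ T_\xi\,d\mu=\int_{\Omega_\xi}\varphi\,d\mu, \tag{2.7}$$

$$\int_{\Omega_\xi}(\varphi\circ T_\xi)\,\psi_\xi\,d\mu=(1-\delta)\int_{\Omega_\xi}\varphi\,\psi_\xi\,d\mu. \tag{2.8}$$

*If $c=0$ or $\delta\le1$, then $T_\xi(\Omega)\subset\Omega$, and for $\varphi\ge0$,*

$$\int_\Omega\varphi\circ T_\xi\,d\mu\le\int_\Omega\varphi\,d\mu. \tag{2.9}$$

*Proof.* By (2.3), it suffices to work on one $\xi$-line with the measure $d\rho/(\rho^2+R)$.

Let $R>0$. By scaling we may take $R=1$. Then $T$ is an increasing bijection from each open half-line onto $\mathbb R$. Let $\rho_1,\rho_2$ be the two preimages of $y\in\mathbb R$. Partial fractions give

$$\frac1{T(\zeta)-y}=\sum_{j=1}^2\frac1{T'(\rho_j)(\zeta-\rho_j)}$$

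as rational functions of $\zeta\in\mathbb C$. Note that $T(\mathrm i)=\mathrm i$ and $T'(\mathrm i)=1-\delta$. Take the imaginary part of this identity at $\zeta=\mathrm i$, and then the real part of its derivative at $\zeta=\mathrm i$. We obtain

$$\sum_j\frac1{T'(\rho_j)}\,\frac1{\rho_j^2+1}=\frac1{y^2+1},\qquad \sum_j\frac1{T'(\rho_j)}\,\frac{\rho_j^2-1}{(\rho_j^2+1)^2}=(1-\delta)\frac{y^2-1}{(y^2+1)^2}.$$

The substitution $y=T(\rho)$ on each half-line now proves (2.7) and (2.8).

The inclusion $T_\xi(\Omega)\subset\Omega$ follows from (2.1). If $c=0$, then $\Omega_\xi$ has full measure, so (2.9) follows from (2.7).

It remains to treat the lines with $R\le0$ when $a\le\frac12$. On $\{\rho^2>-R\}$, the map $T$ preserves the sign of $\rho$ and satisfies $T'>1-2a\ge0$. It is therefore injective there. Moreover,

$$\frac{T(\rho)^2+R}{(\rho^2+R)\,T'(\rho)}=\frac{(1-a)^2\rho^2+a^2R}{(1-a)\rho^2+aR}\le1,$$

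because the denominator exceeds the numerator by $a(1-a)(\rho^2+R)$. The same substitution gives (2.9). ∎

The next proof uses Berger's power inequality [12]. It states that if a bounded operator $B$ on a complex Hilbert space satisfies $|\langle B\varphi,\varphi\rangle|\le\lambda$ for all unit vectors $\varphi$, then $|\langle B^k\varphi,\varphi\rangle|\le\lambda^k$ for all such $\varphi$. Consequently $\|B^k\|\le2\lambda^k$.

**Lemma 2.2.** *Let $U\subset\bigcap_\xi\Omega_\xi$ be measurable and let $\beta\in(0,1]$. Suppose that $\operatorname{avg}_\xi\psi_\xi\ge\beta$ throughout $U$, or that $\operatorname{avg}_\xi\psi_\xi\le-\beta$ throughout $U$. Then the operator $P_U\varphi=1_U\,P(1_U\varphi)$ satisfies*

$$\|P_U^k\|_{L^2(\mu)\to L^2(\mu)}\le2\lambda^k,\qquad \lambda=\sqrt{1-\delta^2\beta^2/4}.$$

*Proof.* Let $\varphi\ge0$ be supported in $U$, with $\|\varphi\|_{L^2(\mu)}=1$. Put

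$$\varphi_\xi=1_{\Omega_\xi}\,(\varphi\circ T_\xi),\qquad b_\xi=\int\varphi\varphi_\xi\,d\mu,\qquad m_\xi=\int\varphi^2\psi_\xi\,d\mu.$$

By (2.7), $\varphi_\xi$ is also a unit vector. Applying (2.8) to $\varphi^2$ and using the Cauchy–Schwarz inequality, we get

$$\delta|m_\xi|=\Big|\int_{\Omega_\xi}(\varphi^2-\varphi_\xi^2)\psi_\xi\,d\mu\Big|\le\|\varphi-\varphi_\xi\|_{L^2}\|\varphi+\varphi_\xi\|_{L^2}=2\sqrt{1-b_\xi^2}.$$

Thus every point $(b_\xi,\delta m_\xi/2)$ lies in the closed unit disc, and so does the average of these points. Since $|\operatorname{avg}_\xi m_\xi|\ge\beta$, it follows that

$$\langle P_U\varphi,\varphi\rangle=\operatorname{avg}_\xi b_\xi\le\lambda.$$

For complex $\varphi$ we have $|\langle P_U\varphi,\varphi\rangle|\le\langle P_U|\varphi|,|\varphi|\rangle$. The power inequality completes the proof. ∎

**Lemma 2.3.** *Suppose that either $c=0$ and $d=2$, or $c=1$, $d\le2$ and $\delta\le1$. Let $h:\Omega\to[0,1]$ be measurable, vanish almost everywhere outside $\bigcup_\xi\Omega_\xi$, and satisfy $h\le Ph$. Then $h\circ T_\xi=h$ almost everywhere on $\Omega$, for every $\xi$.*

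*Proof.* For $\ell\ge1$, let $X(s)$ equal $1$ for $|s|\le\ell$, equal $0$ for $|s|\ge2\ell$, and be linear in between. Define

$$\chi=X(\log\|x\|),\qquad \chi_\xi=X(\log\max\{\|v\|,c\}),\qquad D=\operatorname{avg}_\xi\int(\chi-\chi_\xi)^2\,d\mu .$$

We first show that $D\le C/\ell$. On $\{\|v\|>2c\}$ we have $f\ge\|x\|^2/2$. Substitute $\|v\|=e^s$ and $\rho=e^st$, and integrate out the angular variables. By (2.3), the resulting measure is at most

$$Ce^{(d-2)s}\,ds\,\frac{dt}{1+t^2},$$

and $e^{(d-2)s}\le1$ in both cases of the lemma. Also, $\log\|x\|=s+u$ with $u=\frac12\log(1+t^2)$, and

$$\int(X(s+u)-X(s))^2\,ds\le u^2\int X'(s)^2\,ds=\frac{2u^2}{\ell}.$$

Hence this region contributes at most $C/\ell$.

If $c=1$ and $\|v\|\le2$, then $\chi_\xi=1$. The integrand vanishes unless $\|x\|>e$, where it is at most $\ell^{-2}\log^2\|x\|$. This region contributes at most $C/\ell^2$. Thus $D\le C/\ell$.

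Next, $\int\chi_\xi^2h^2\,d\mu<\infty$. For $c=0$ this follows from the substitution above. For $c=1$ it follows from (2.5), since up to a null set the integrand is supported in

$$\{R_\xi\le e^{4\ell},\ f>1\}\ \cup\ \bigcup_{\xi'}\{0<R_{\xi'}\le1\}.$$

The function $\chi_\xi$ is constant on $\xi$-lines, so (2.9) gives

$$\int\chi_\xi^2\,(h^2\circ T_\xi-h^2)\,d\mu\le0. \tag{2.10}$$

Since $\chi^2\le2\chi_\xi^2+2(\chi-\chi_\xi)^2$, all integrals below are finite.

Put $\Delta_\xi=h\circ T_\xi-h$ and $\mathcal E=\operatorname{avg}_\xi\int\chi^2\Delta_\xi^2\,d\mu$. From $0\le h\le Ph$ we get

$$\operatorname{avg}_\xi\Delta_\xi^2=\operatorname{avg}_\xi(h^2\circ T_\xi-h^2)-2h(Ph-h)\le\operatorname{avg}_\xi(h^2\circ T_\xi-h^2).$$

Using (2.10) and $|\Delta_\xi|\le1$, we obtain

$$\begin{aligned}\mathcal E&\le\operatorname{avg}_\xi\int(\chi^2-\chi_\xi^2)(h^2\circ T_\xi-h^2)\,d\mu\\&\le2\operatorname{avg}_\xi\int|\chi-\chi_\xi|\,\big(2\chi+|\chi-\chi_\xi|\big)\,|\Delta_\xi|\,d\mu\\&\le4\sqrt{D\mathcal E}+2D\le\tfrac12\mathcal E+10D.\end{aligned}$$

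Hence $\mathcal E\le C/\ell$. As $\ell\to\infty$, $\chi$ increases to $1$, so every $\Delta_\xi$ vanishes almost everywhere. ∎

We begin with the lower bound. It covers cyclic orders, nonuniform sampling and diminishing relaxation parameters. Let $\pi_q$ be the probability measure on the unit sphere with density proportional to $\prod_i|\theta_i|^{1/q-1}$.

**Theorem 2.1.** *Let $c=0$ and $q<n/2$. Run (1.2) with any blocks $\xi_0,\xi_1,\dots$ of size $q$ and any parameters $\delta_0,\delta_1,\ldots\in(0,2)$, deterministic or random, that are independent of $x_0$. If $x_0\sim\pi_q$, then for every $k$,*

$$\mathbf E\,\|x_k\|^{2-n/q}=1\qquad\text{and}\qquad \mathbf E\,g(x_k)\ge g(x_0).$$

*If $x_0$ is uniform on the unit sphere, then for every $k$ and $\varepsilon>0$,*

$$\mathbf P(\|x_k\|\le\varepsilon)\le C_{n,q}\,\varepsilon^{\,n/q-2},$$

*where $C_{n,q}$ depends only on $n$ and $q$, and $C_{n,1}=1$.*

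*Proof.* Condition on the blocks and the parameters, and write $x_k=\Phi(x_0)$. The map $\Phi$ is homogeneous of degree one. It preserves $\mu$ by (2.7), because $\mu$ depends on neither $\xi$ nor $\delta$.

In polar coordinates, $d\mu=Zr^{d-3}\,dr\,d\pi_q(\theta)$ for a constant $Z$. Since $d>2$,

$$\frac Z{d-2}=\mu\{\|x\|\le1\}=\mu\{\|\Phi(x)\|\le1\}=\frac Z{d-2}\int\|\Phi(\theta)\|^{2-d}\,d\pi_q(\theta).$$

This proves the identity. Jensen's inequality for the convex function $t\mapsto t^{4/(2-d)}$ gives $\mathbf E\|x_k\|^4\ge1$, which is the bound on $g$.

The uniform distribution has density proportional to $\prod_i|\theta_i|^{1-1/q}$ with respect to $\pi_q$. This density is bounded, and it equals $1$ if $q=1$. Markov's inequality gives the last claim. ∎

From now on, $\delta$ is fixed and the blocks are independent and uniform.

**Theorem 2.2.** *Let $c=0$, $\delta\in(0,2)$ and $\alpha=\delta^2q|n-2q|/(4n^2)$. For almost every $x_0$, the following statements hold almost surely.*

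*i) If $q<n/2$, then $\liminf_k\frac1k\log\|x_k\|\ge\alpha$.*

*ii) If $q=n/2$, then $\liminf_k\|x_k\|=0$ and $\limsup_k\|x_k\|=\infty$.*

*iii) If $q>n/2$, then $\limsup_k\frac1k\log\|x_k\|\le-\alpha$.*

*Proof.* Suppose first that $d\ne2$. The set $U=\bigcap_\xi\Omega_\xi$ has full measure. By (2.6), Lemma 2.2 applies with $\beta=|2q/n-1|$.

Draw $x_0$ from a probability measure $w\,d\mu$ with $w\in L^2(\mu)$ and $w>0$ almost everywhere. Such a $w$ exists because $\mu$ is $\sigma$-finite. By (2.4),

$$\mathbf P(\|x_k\|^{d-2}\le t)=\big\langle w,\,P_U^k1_{\{\|x\|^{d-2}\le t\}}\big\rangle\le C\|w\|_{L^2}\,\lambda^k\sqrt t. \tag{2.11}$$

With $t=\lambda^{-2k}k^{-4}$, these probabilities are summable. The Borel–Cantelli lemma gives

$$\liminf_k\frac{d-2}{k}\log\|x_k\|\ge-\log\lambda^2\ge\frac{\delta^2\beta^2}4=|d-2|\,\alpha$$

with probability one. Fubini's theorem now yields i) and iii).

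Let $d=2$ and fix $r>0$. Define

$$h_1(x)=\mathbf P_x(\|x_k\|\ge r\text{ for all }k\ge0),\qquad h_2(x)=\mathbf P_x(\|x_k\|\le r\text{ for all }k\ge0).$$

Both functions satisfy $h\le Ph$. By Lemma 2.3 and (N), for almost every $x$ their values are unchanged by every finite sequence of blocks.

The block containing the $q$ largest entries in modulus has $\|x_\xi\|^2\ge f/2$. By (2.1), it multiplies $f$ by at most $1-2a(1-a)<1$. Finitely many such steps lead into $\{\|x\|<r\}$, where $h_1=0$. Hence $h_1=0$ almost everywhere.

On almost every $\xi$-line, $h_2$ is invariant under $T$. Scale the line so that $R=1$, and let $H$ be the Poisson extension of $h_2$ to the upper half-plane. The map $T$ sends this half-plane into itself and is conformal at nonzero real points. Therefore $H\circ T$ is a bounded harmonic function with the same boundary values as $H$, and $H\circ T=H$.

Since $T(\mathrm i)=\mathrm i$ and $|T'(\mathrm i)|<1$, the Schwarz lemma shows that all orbits in the half-plane tend to $\mathrm i$. Thus $H$ is constant. As $h_2$ vanishes for large $|\rho|$, we conclude that $h_2=0$ almost everywhere.

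Taking all rational $r$, we get $\inf_k\|x_k\|=0$ and $\sup_k\|x_k\|=\infty$ almost surely. No iterate is zero, so ii) follows. ∎

For $c=0$, the Jacobian vanishes at the root. The next theorem shows that the threshold persists when the Jacobian has full row rank at every root.

**Theorem 2.3.** *Let $c=1$.*

*i) Let $q<n/2$ and $\delta\in(0,2)$. If $x_0$ is uniform in the ball $\{\|x\|\le r\}$ with $r\ge2$, then $\|x_k\|\to\infty$ exponentially fast with probability at least*

$$1-C\,r^{\,2-n/q}\log r.$$

*ii) Let $q\ge n/2$ and $\delta\in(0,1]$. For almost every $x_0$, the iterates almost surely converge to a root, and $|f(x_{k+1})|\le(1-\delta/2)^2|f(x_k)|$ for all large $k$.*

*Proof.* i) Let $U=\{x:R_\xi>n\text{ for all }\xi\}$. On $U$ we have $f>n$. Since $2q\le n-1$, formula (2.6) gives

$$\operatorname{avg}_\xi\psi_\xi\le\Big(1-\frac1n\Big)\Big(1+\frac1n\Big)-1=-\frac1{n^2}\quad\text{on }U.$$

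So Lemma 2.2 applies with $\beta=n^{-2}$.

The complement of $U$ is a finite union of cylinders $\{\|v\|^2\le n+1\}$. Hence

$$\mathbf P(x_0\notin U)\le Cr^{q-n}\le Cr^{2-d}.$$

Write the law of $x_0$, restricted to $U$, as $w\,d\mu$. On the part of $U$ inside the ball, $w=Cr^{-n}f\prod_i|x_i|^{1-1/q}$. Therefore

$$\|w\|_{L^2}^2\le\|w\|_{L^\infty}\le Cr^{2-d}.$$

If $x\in U$, then $f(T_\xi x)\ge R_\xi(x)>n$. The first exit from $U$ thus lands in $E=\{f>n\}\setminus U$, and $\mu(E)<\infty$ by (2.5).

Put $\varphi=1_U\,P1_E$, so that $0\le\varphi\le1$. By (2.7), $\int\varphi\,d\mu\le\mu(E)$ and $P_U$ is a contraction on $L^1(\mu)$. Using this fact and Lemma 2.2, we get

$$\mathbf P(x_0,\dots,x_k\in U,\ x_{k+1}\notin U)=\langle w,P_U^k\varphi\rangle\le C\min\{r^{2-d},\lambda^k\}.$$

Summing over $k$, we see that the iterates stay in $U$ forever with probability at least $1-Cr^{2-d}\log r$.

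On $U$ we have $f\ge\|x\|^2/2$. The argument for (2.11) therefore gives

$$\mathbf P(x_0,\dots,x_k\in U,\ \|x_k\|^{d-2}\le\lambda^{-2k}k^{-4})\le Ck^{-2}.$$

By the Borel–Cantelli lemma, $\|x_k\|$ almost surely grows exponentially on the event that the iterates stay in $U$.

ii) By Lemma 2.1, the set $\Omega$ is invariant. Let

$$G=\Omega\setminus\bigcup_\xi\Omega_\xi=\Big\{x:\ 0<f(x)\le\min_\xi\|x_\xi\|^2\Big\}.$$

By (2.1), a step from $G$ multiplies each entry by a number in $[1-a,1]$, and multiplies $f$ by at most $(1-a)^2$. Hence $G$ is invariant. In $G$ the entries are monotone and bounded, so the iterates converge to a root at the stated rate.

We claim that every $x\in\Omega$ with nonzero entries can be taken into $G$ by finitely many blocks. At each step choose the $q$ largest entries in modulus, so that

$$\|x_\xi\|^2\ge\|x\|^2/2=(f+1)/2.$$

Then $f$ is multiplied by at most $1-2a(1-a)$. The chosen entries are multiplied by $1-af/\|x_\xi\|^2\ge1/(1+f)$, since $a\le\frac12$. The successive values of $f$ are summable, so all entries stay bounded away from zero while $f\to0$. This proves the claim.

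Now let $h(x)=\mathbf P_x(x_k\notin G\text{ for all }k\ge0)$ for $x\in\Omega$. This function vanishes on $G$ and satisfies $h\le Ph$. Lemma 2.3, (N) and the claim show that $h=0$ almost everywhere. This proves ii) for almost every $x_0\in\Omega$.

Finally, let $\|x_0\|<1$. If the iterates enter $\Omega$, then (N) reduces the statement to the previous case. Otherwise, for almost every $x_0$, we have $f(x_k)<0$ for all $k$. Formula (2.1) then gives

$$|f(x_{k+1})|\le(1-2a)|f(x_k)|\le(1-a)^2|f(x_k)|.$$

The entries keep their signs, are nondecreasing in modulus and stay bounded. Hence the iterates converge to a root. ∎

For $q=1$, the failure does not depend on the symmetry of the sphere.

**Corollary 2.4.** *Let $q=1$, $n\ge3$ and $f(x)=x^TQx$, where $Q$ is symmetric positive definite with unit diagonal.*

*i) Let $Q^{1/2}x_0$ be uniform on the unit sphere. For all columns and parameters in $(0,2)$ chosen independently of $x_0$, we have $\mathbf P(f(x_k)\le\varepsilon)\le\varepsilon^{n/2-1}$ for every $k$ and $\varepsilon>0$.*

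*ii) Let $\lambda_{\max}(Q)<n/2$ and $\delta\in(0,2)$. Under uniform sampling, SCBGD almost surely diverges exponentially from almost every $x_0$.*

*Proof.* For $\xi=\{i\}$, put $\rho=(Qx)_i$ and $R=f-\rho^2$. Then $R$ does not depend on $x_i$ and is positive almost everywhere. On lines parallel to the $i$th axis, $d\rho=dx_i$ and the step is (2.2). Lemmas 2.1 and 2.2 therefore hold with $d\mu=dx/f$ and $\psi_\xi=2\rho^2/f-1$.

The measure $\mu\{f^{n/2-1}\le t\}$ is finite and proportional to $t$. Moreover,

$$\operatorname{avg}_\xi\psi_\xi=\frac{2\|Qx\|^2}{nf}-1\le\frac{2\lambda_{\max}(Q)}n-1.$$

The proofs of Theorem 2.1 and Theorem 2.2 i) now apply with $\|Q^{1/2}x\|$ in place of $\|x\|$. ∎

## 3. Examples

The following examples are exact consequences of Section 2 and involve no numerical computation.

**Example 3.1.** *A problem on which all constants of [1] equal one.* Let $f(x)=\|x\|$. Then $g(x)=\frac12\|x\|^2$ is $1$-strongly convex and has a $1$-Lipschitz gradient. At every $x\ne0$, the only nonzero singular value of the Jacobian is $1$. For $\delta\in(0,1)$, the formula in [1, Theorem 2.1] would give the contraction factor $1-\delta(4-\delta)/\binom nq$.

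However, (1.2) for this $f$ is the iteration (2.1) with $c=0$ and $a=\delta$. By Theorem 2.2, it almost surely diverges exponentially from almost every point whenever $q<n/2$ and $\delta\in(0,1)$.

This $f$ is not differentiable at its root, but that plays no role in the divergence. We have $\inf_k\|x_k\|>0$ almost surely, so smoothing $f$ in a sufficiently small ball changes the run with arbitrarily small probability. Replacing $f$ by $fu$, for a unit vector $u\in\mathbb R^m$, gives the same iterates for a system of $m$ equations with a rank-one Jacobian.

**Example 3.2.** *Block-coordinate Polyak steps.* To minimize a function $F$ with known minimum $F_*$, consider

$$x_{k+1}=x_k-\delta\,\frac{F(x_k)-F_*}{\|(\nabla F(x_k))_{\xi_k}\|^2}\,(\nabla F(x_k))_{\xi_k}.$$

This is SCBGD for $f=F-F_*$. Let $F(x)=\frac12\|x\|^2$, $q<n$ and $\delta\in(0,2)$. By Theorem 2.2, the method converges almost surely from almost every point if and only if $q>n/2$. In particular, the natural damping $\delta=q/n$ does not rescue small blocks.

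For $n=3$, $q=1$ and $\delta=1$, a step on column $i$ takes a unit vector $\theta$ to a vector of norm $1/(2|\theta_i|)$. If $\theta$ is uniform on the sphere, then $\theta_i$ is uniform on $[-1,1]$. Hence $\mathbf E\|x_1\|^{-1}=1$, in agreement with Theorem 2.1. In this case Theorem 2.2 gives $\|x_k\|\ge e^{k/36-o(k)}$ almost surely.

## 4. Conclusion

We showed that SCBGD has a sharp threshold at $q=n/2$ on the equation $\|x\|^2=c$, for $\delta\in(0,2)$ when $c=0$ and for $\delta\in(0,1]$ when $c=1$. Below the threshold, no relaxation parameter makes the method converge from almost every point. For $c=0$, neither does any predetermined sequence of blocks and parameters. A general convergence theorem for (1.2) therefore needs control of the individual column blocks, or a safeguard on the step size.

The constants in our probability bounds depend on $n$ and $q$, so a long initial phase of decrease is not excluded when $q$ is large. We leave open the case $c=1$, $q\ge n/2$, $\delta>1$, and the threshold for general ellipsoids when $q\ge2$.

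## References

[1] N. Jiang, W. Bao, L. Xing, W. Li, A stochastic column-block gradient descent method for solving nonlinear systems of equations, arXiv:2507.13855.

[2] W. Hao, A gradient descent method for solving a system of nonlinear equations, Appl. Math. Lett. 112 (2021) 106739.

[3] W. Bao, N. Jiang, L. Xing, W. Li, On a stochastic column-block Bregman method for nonlinear systems, arXiv:2605.07136.

[4] Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim. 22 (2012) 341–362.

[5] Z. Lu, L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, Math. Program. 152 (2015) 615–642.

[6] B. T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (3) (1969) 14–29.

[7] Randomized subspace gradient descent without smoothness information: adapting to matrix smoothness, arXiv:2612.46709.

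[8] G. Pólya, Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz, Math. Ann. 84 (1921) 149–160.

[9] G. Letac, Which functions preserve Cauchy laws?, Proc. Amer. Math. Soc. 67 (1977) 277–286.

[10] G. Strang, A chaotic search for $i$, College Math. J. 22 (1991) 3–12.

[11] H. Furstenberg, Noncommuting random products, Trans. Amer. Math. Soc. 108 (1963) 377–428.

[12] C. Pearcy, An elementary proof of the power inequality for the numerical radius, Michigan Math. J. 13 (1966) 289–291.
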